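# Polynomial-time convergence of the random-order MMSE iteration for equal-power CDMA in white noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ulukus and Yates ([16]) construct signature sequences for synchronous CDMA by letting one user at a time adopt its normalized MMSE filter. For equal powers, white noise and more users than dimensions, they conjectured that this iteration attains the Welch bound. Anigstein and Anantharam ([1]) proved convergence to the optimum for a modified iteration in which the sequences are randomly perturbed.

We study the unperturbed iteration, with equal powers and white noise, when the updating user is drawn independently and uniformly at each step. Suppose that $K>N$ initial sequences span $\mathbb R^N$ and cannot be split into two mutually orthogonal subsets. We prove that they converge almost surely to an optimal set. With high probability, the number of updates needed for accuracy $\epsilon$ is polynomial in $K$, the signal-to-noise ratio and its inverse, and $1/\epsilon$, and logarithmic in a condition number of the initial set. In particular, the iteration takes polynomial time from a uniformly random start.

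We also determine the limiting covariance from every initial set, and hence the exact basin of attraction of the optimum. An example shows that the two conditions on the initial set do not suffice when the users update cyclically.

## 1 Introduction and previous work

Consider a symbol-synchronous CDMA uplink with $K$ users, spreading gain $N\le K$, unit received powers and white noise of variance $\nu$. The sum capacity is largest when the signature sequences meet the Welch bound with equality ([13]). Such WBE configurations, also called unit norm tight frames, are the minimizers of the total square correlation (TSC).

The MMSE iteration of [16] is a distributed method for finding them. Each update replaces one sequence by its normalized MMSE filter, and never increases the TSC. Ulukus and Yates proved convergence for $K\le N$ and conjectured it for $K>N$. They also identified two obstructions: the update changes neither the rank of a configuration nor its splitting into orthogonal subsets.

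Later guarantees were obtained by modifying the algorithm. Rose ([12]) added coordinated moves to a related iteration. Anigstein and Anantharam ([1]) showed, for arbitrary powers and colored noise, that every local minimum of the TSC is global. They deduced that a slowly vanishing random perturbation makes the MMSE iteration converge to the optimal set. They gave no polynomial bound on the time required.

In frame theory, the absence of spurious local minima is the Benedetto–Fickus theorem ([2]). Gradient descent converges geometrically from a nearly tight frame when $K$ and $N$ are coprime ([3]), and gradient flow reaches a tight frame from almost every start ([11]). A random pairwise iteration for linearly independent vectors is analyzed in [14].

There are also general theorems on the avoidance of saddle points. Those of [9, 4] exclude an unspecified null set of starts. That of [5] covers every start other than a saddle, but needs random step sizes and nondegenerate saddles. None of them gives a polynomial time bound. In general, gradient descent from a random start can take exponential time ([6]), because the wait at one saddle can bring the trajectory exponentially close to the stable manifold of the next.

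We show that this does not happen for the MMSE iteration when the updating user is chosen uniformly at random. The update itself is unchanged. For $K>N$, the TSC is within $\epsilon$ of its minimum, with probability at least $1-\beta$, after

$$(K+\nu+1/\nu)^{O(1)}\left(\log\frac1\delta+\log\frac1\beta+\epsilon^{-1/2}\right)$$

updates. Here $\delta$ measures how far the initial configuration is from the two obstructions of [16], and is positive whenever both are absent. This proves the random-order form of the Ulukus–Yates conjecture. All our results assume equal powers and white noise.

The proof rests on two facts. First, the update decreases every partial sum of the ordered eigenvalues of the received covariance. This limits the total time spent near saddles to a polynomial multiple of the logarithm of the inverse coupling between groups of users. Second, the relevant couplings can decay only at a negligible exponential rate. The delicate case is that of users who occupy a dimension almost alone, since their mutual correlations do decay quickly. We treat it through an exact formula for the effect of exchanging two consecutive updates.

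## 2 Outline

Section 3 describes the model, and section 4 collects properties of one update. Section 5 proves monotonicity in the majorization order and derives bounds on waiting times. Section 6 describes nearly fixed configurations. Section 7 shows that weak couplings persist near such a configuration when no user is isolated, and section 8 deals with isolated users. The main theorems are in section 9, and the example for the cyclic order is in section 10.

## 3 Model

A configuration is a real $N\times K$ matrix $S$ with unit columns $s_1,\dots,s_K$, where $K\ge N\ge2$. The base station receives $Sx+z$, where $x$ has covariance $I$ and $z$ is independent Gaussian noise of covariance $\nu I$, $\nu>0$. Write

$$F=SS^T,\qquad G=S^TS,\qquad H=(G+\nu I)^{-1},\qquad h=\frac1{1+\nu}.$$

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $F$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

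The excess of $\mathrm{TSC}(S)=\mathrm{tr}[(F+\nu I)^2]$ over its minimum is

$$\mathcal E(S)=\left\|F-\tfrac KN I\right\|^2 ,$$

and $S$ is WBE if $\mathcal E(S)=0$. By Taylor's theorem, the sum capacity $\frac12\sum_i\log(1+\lambda_i/\nu)$ is within $\mathcal E(S)/(4\nu^2)$ of its maximum.

The MMSE update $\Phi_k$ replaces $s_k$ by the unit vector in the direction of $(F+\nu I)^{-1}s_k$. The *random-order iteration* is

$$S^{(t+1)}=\Phi_{k_{t+1}}(S^{(t)}),\tag{1}$$

where $k_1,k_2,\dots$ are independent and uniform on $\{1,\dots,K\}$.

A *cut* is a partition $(J,J^c)$ of the users into two nonempty sets. Define

$$\chi(S)=\min_{\text{cuts}}\ \max_{i\in J,\,j\in J^c}|G_{ij}|,\qquad \delta(S)=\min\{\lambda_N,\chi(S)\}.$$

The quantity $\chi$ is the measure of orthogonal partitionability used in [3]. We call $S$ *irreducible* if $\chi(S)>0$. Thus $\delta(S)>0$ exactly when $S$ is irreducible and has rank $N$.

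**Conventions on constants.** In the proofs, $n$ is the least integer that is at least $K+\nu+1/\nu$ and at least an absolute constant $n_0$. The letter $C$ denotes absolute constants, which may change from one occurrence to the next. We will divide time into blocks of length

$$L=n^{c},$$

where $c$ is an absolute integer constant. The constants $C$, and the constants $c_1,c_2$ introduced below, do not depend on $c$. We take $c$ large compared with all of them, and large enough for (11) to hold. The constant $n_0$ is chosen last. In particular, we may use that $L$ dominates $n^C$, that $e^{n}$ dominates the fixed powers of $L$ that occur, and that $n^{CK}\le e^{n^2}$.

We use the standard inequality $\|\varphi(X)-\varphi(Y)\|\le \mathrm{Lip}(\varphi)\|X-Y\|$ for symmetric matrices without further comment.

## 4 MMSE update

Primes in this section refer to $S'=\Phi_k(S)$. Since $(F+\nu I)^{-1}S=SH$, we have $s_k'=\alpha_kSHe_k$, where

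$$\alpha_k=\big((HGH)_{kk}\big)^{-1/2},\qquad G'_{kj}=-\nu\alpha_kH_{kj},\qquad G'_{jk}=-\nu\alpha_kH_{jk}\quad(j\ne k).\tag{2}$$

Here $\nu\le\alpha_k\le K+\nu$. Thus $S'=SM_k$, where $M_k$ is the identity with its $k$-th column replaced by $\alpha_kHe_k$. Since $\alpha_kH_{kk}\ge\nu/(K+\nu)$, both $M_k$ and $M_k^{-1}$ have norm at most $n^C$.

For every cut, block inversion gives

$$H_{JJ^c}=-(G_{JJ}+\nu I)^{-1}G_{JJ^c}H_{J^cJ^c}.\tag{3}$$

Let $g_k=Fs_k-(s_k^TFs_k)s_k$. The first part of the next lemma is a quantitative form of the descent property of [16].

**Lemma 1.**

1. $\mathcal E(S)-\mathcal E(S')\ge4\nu\|s_k'-s_k\|^2$, *and* $\|g_k\|\le(K+\nu)\|s_k'-s_k\|$.
2. $|G_{kj}|\le n^C\max_l|G'_{kl}G'_{lj}|$ *for* $j\ne k$. *Hence* $\chi(S')\ge n^{-C}\chi(S)$.
3. $\|G'_{JJ^c}\|\le n^C\|G_{JJ^c}\|$ *for every cut.*

*Proof.* Write $s=s_k$ and $R_k=F-ss^T+\nu I$. By the matrix inversion lemma, $R_ks'=as$ for some $a\ge\nu$. Therefore

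$$\mathcal E(S)-\mathcal E(S')=2(s^TR_ks-s'^TR_ks')=2(s-s')^T(R_k+aI)(s-s').$$

Also, $g_k$ is the component of $(F+\nu I)(s-s')$ orthogonal to $s$. This proves part 1.

Part 2 follows from $aG_{kj}=\sum_{l\ne k}G'_{kl}G'_{lj}+\nu G'_{kj}$. Indeed, a cut that separates $k$ from $j$ separates $l$ from one of them. Part 3 follows from (2) and (3). □

## 5 Majorization

Let $f_r=\lambda_1+\dots+\lambda_r$. When $\lambda_r>\lambda_{r+1}$, let $P$ be the spectral projection of $F$ for its $r$ largest eigenvalues, let $P^\perp=I-P$, and set

$$a_k=\|Ps_k\|^2\|P^\perp s_k\|^2,\qquad a=\sum_ka_k.$$

These quantities depend on $r$.

**Lemma 2.** *For all $r$ and $k$, $f_r(\Phi_k(S))\le f_r(S)$. If $\lambda_r-\lambda_{r+1}\ge n^{-4}$, the decrease is at least $n^{-C}a_k$.*

*Proof.* For $u\ge0$, let $s(u)$ be the unit vector in the direction of $(I+uR_k)^{-1}s_k$, and let $R(u)=R_k+s(u)s(u)^T$. This path starts at $s_k$ and tends to $s_k'$ as $u\to\infty$. Differentiation and the matrix inversion lemma give

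$$\dot s=-\kappa\,(I-ss^T)\,\psi_u(R)s,\qquad \psi_u(x)=\frac{x}{1+ux},$$

where $\kappa=1+us^T(I+uR_k)^{-1}s\in[1,1+u]$. For a smooth convex function $\varphi$, it follows that

$$\frac d{du}\mathrm{tr}\,\varphi(R)=-2\kappa\,\mathrm{Cov}(\varphi',\psi_u).\tag{4}$$

The covariance is taken under the spectral measure of $R$ at the unit vector $s$. It is nonnegative because both functions are nondecreasing. The characterization of majorization by convex functions ([10]) gives the first assertion.

For the second, restrict to $0\le u\le n^{-C}$. On this interval the gap stays above $n^{-4}/2$, and $\psi_u'\ge1/4$ on $[0,K+\nu]$. Formula (4), with $\varphi'$ equal to $1$ near the top $r$ eigenvalues and $0$ near the others, gives $\dot f_r\le-n^{-C}a_k(u)$.

Since $\dot s$ is a function of $R$ applied to $s$, we have $\|P\dot s\|\le n^C\|Ps\|$ and $\|P^\perp\dot s\|\le n^C\|P^\perp s\|$. The gap then gives

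$$\|\dot P\|\le n^C\|P^\perp\dot RP\|\le n^C\|Ps\|\,\|P^\perp s\|.$$

So $\|Ps\|$ and $\|P^\perp s\|$ change at relative rate at most $n^C$. Hence $a_k(u)\ge a_k(0)/2$ on an interval of length $n^{-C}$. Integrate over that interval. By (4), $f_r$ does not increase on the rest of the path. □

In particular, $\lambda_N$ never decreases and $\lambda_1$ never increases. Estimates similar to the next lemma appear in the proof of theorem 5 of [3].

**Lemma 3.** *Suppose $\Gamma=\lambda_r-\lambda_{r+1}>0$, and let $J=\{k:\|Ps_k\|^2\ge\frac12\}$. Then:*

1. $\mathrm{dist}(f_r,\mathbb Z)\le2a$.
2. $G_{ij}^2\le4a$ *for* $i\in J$ *and* $j\notin J$.
3. $a\ge\delta(S)^2/4$.
4. $\sum_k\|g_k\|^2\ge\Gamma^2a$.

*Proof.* We have $f_r=\sum_k\|Ps_k\|^2$, and the smaller of $\|Ps_k\|^2$ and $\|P^\perp s_k\|^2$ is at most $2a_k$. This gives part 1. It also gives part 2, since $|G_{ij}|\le\|P^\perp s_i\|+\|Ps_j\|$.

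If $J$ defines a cut, part 2 gives $a\ge\chi^2/4$. Otherwise $2a$ is at least $\mathrm{tr}(PF)$ or $\mathrm{tr}(P^\perp F)$, so $a\ge\lambda_N/2$. This proves part 3.

Finally, $\|g_k\|^2$ is the variance of the spectral measure of $F$ at $s_k$, which is at least $\Gamma^2a_k$. □

**Definition 1.** A configuration is *$D$-productive* if, for some $r$, $\lambda_r-\lambda_{r+1}\ge n^{-4}$ and $a\ge e^{-D}$.

**Lemma 4.** *There is an absolute integer $c_1$ with the following property. For any start and any $D,x\ge1$, with probability at least $1-e^{-x}$ the configuration $S^{(t)}$ is $D$-productive for at most $n^{c_1}(D+x)$ values of $t$.*

*Proof.* Put $m(y)=\max\{\mathrm{dist}(y,\mathbb Z),e^{-D}\}$ and

$$I(S)=\sum_{r<N}\int_0^{f_r(S)}\frac{dy}{m(y)}.$$

Then $0\le I\le2NK(D+1)$, and $I$ never increases.

At a productive time, lemma 3 shows that some user has $a_k\ge m(f_r)/(2K)$. This user is selected with probability $1/K$. In that case $f_r$ falls by at least $n^{-C}m(f_r)$, by lemma 2. Since $m$ is 1-Lipschitz, $I$ falls by at least $n^{-C}$. This can happen at most $n^CD$ times, and the Chernoff bound completes the proof. □

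These tools settle the beginning and the end of the trajectory.

**Lemma 5.** *Suppose $\lambda_N(S^{(0)})\ge\delta$, where $0<\delta\le1$, and let $x\ge1$. With probability at least $1-e^{-x}$, we have $\lambda_N\ge\frac12$ after $n^C(\log(1/\delta)+x)$ updates.*

*Proof.* Suppose $\lambda_N<\frac12$. Since $\lambda_1\ge1$, there is an $r$ with $\lambda_{r+1}<\frac34$ and $\lambda_r-\lambda_{r+1}\ge1/(4N)$. For every $k$,

$$1\le s_k^TFs_k\le K\|Ps_k\|^2+\tfrac34 .$$

Thus $a\ge\mathrm{tr}(P^\perp F)/(4K)\ge\delta/(4K)$. Apply lemma 4. □

**Lemma 6.** *Suppose $\lambda_1-\lambda_N\le1/(2N^2)$ at time $0$. Then $S^{(t)}$ converges almost surely to a WBE configuration. For $x\ge1$ and $0<\epsilon<1$, with probability at least $1-e^{-x}$ we have $\mathcal E\le\epsilon$ after $n^C(\epsilon^{-1/2}+x)$ updates. If $K$ and $N$ are coprime, $n^C(\log(1/\epsilon)+x)$ updates suffice.*

*Proof.* The hypothesis persists by lemma 2. Suppose $\mathcal E>0$, and let $\Gamma=\lambda_r-\lambda_{r+1}$ be the largest gap. Then $\mathcal E\le N^3\Gamma^2$.

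The number $f_r-rK/N$ is $r(N-r)/N$ times the difference between the means of the upper and lower eigenvalues. It therefore lies in $[\Gamma/2,\,1/(8N)]$. Hence $\mathrm{dist}(f_r,\mathbb Z)\ge\Gamma/2$. In the coprime case $rK/N$ is not an integer, and the distance is at least $7/(8N)$.

By lemmas 3 and 1, the update of some user lowers $\mathcal E$ by at least $n^{-C}\mathcal E^{3/2}$, and so raises $\mathcal E^{-1/2}$ by at least $n^{-C}$. In the coprime case it lowers $\mathcal E$ by at least $n^{-C}\mathcal E$. This user is selected with probability $1/K$, so the Chernoff bound gives both time estimates.

By the law of large numbers, $\mathcal E(S^{(t)})=O(t^{-2})$ almost surely. Lemma 1 and the Cauchy–Schwarz inequality bound the distance traveled between times $t$ and $2t$ by $O(t^{-1/2})$. Summing over dyadic $t$ proves convergence. □

## 6 Nearly fixed configurations

A fixed configuration is an orthogonal union of tight frames for subspaces ([1, 2]). We need a stable version of this description. Put

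$$\rho=L^{-4},\qquad\gamma=L^{-9}.$$

Call $S$ *quiet* if $\lambda_N\ge\frac12$ and $\|g_k\|\le\rho^2$ for every $k$.

**Lemma 7.** *In a quiet configuration each user can be assigned a level $\mu_k\in[1,K]$, a fraction with denominator at most $N$, so that the following hold.*

1. *Every eigenvalue of $F$ is within $n^C\rho$ of a level. Every $s_k$ is within $\rho$ of the sum of the eigenspaces belonging to its level.*
2. *There is an orthogonal projection $\Theta$ of $\mathbb R^K$, with zero entries between users of different levels, such that $\|G-\mathrm{diag}(\mu)\Theta\|\le n^C\rho$. In particular, $|\Theta_{kk}-1/\mu_k|\le n^C\rho$.*
3. *Given a cut with $\|G_{JJ^c}\|\le\rho$, we may also require $\Theta_{JJ^c}=0$.*

*Proof.* Divide the spectrum of $F$ into groups at the gaps larger than $2\rho$. The number $s_k^TFs_k\ge1$ is within $\rho^2$ of an eigenvalue. Assign user $k$ to the group of that eigenvalue. The component of $s_k$ outside the eigenspaces of its group then has norm at most $\rho$.

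Suppose a group has $r$ eigenvalues and $j$ users. The sum of its eigenvalues is $j+O(K\rho^2)$, so each of them is within $n^C\rho$ of $j/r$. We have $j\ge1$ because $\lambda_N\ge\frac12$. Then $j\ge r$, because $s_k^TFs_k\ge1$. Give these users the level $j/r$.

Project each $s_k$ onto the eigenspaces of its group. This changes $F$ and $G$ by at most $n^C\rho$. It follows that the entries of $G$ between different levels are at most $n^C\rho$. It also follows that the diagonal block of level $\mu$ has its eigenvalues within $n^C\rho$ of $\{0,\mu\}$. Delete the entries between different levels, and for part 3 also those across the cut. Rounding the eigenvalues of the remaining blocks gives $\Theta$. □

A user of level $1$ will be called *isolated*. We write $B$ for the set of isolated users and $A$ for its complement. Levels in $A$ are at least $1+1/N$. Thus a quiet configuration has isolated users if and only if $\lambda_N<1+1/(2N)$. If $K>N$, then $A$ is nonempty.

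Divide time into consecutive blocks of $L$ updates. A block is *still* if all its configurations, including the last, are within $\gamma$ of the first. It is *fair* if every user updates at least $n^2$ times in it.

**Lemma 8.** *At most $L^{20}$ blocks are not still. Conditionally on the past, a block is unfair with probability at most $e^{-n}$. Once $\lambda_N\ge\frac12$, every configuration in a still and fair block is quiet.*

*Proof.* By lemma 1, a block that is not still lowers $\mathcal E\le K^2$ by at least $4\nu\gamma^2/L$. This gives the first assertion. The second is a Chernoff bound.

In a still block, $\|g_k\|\le2(K+\nu)\gamma$ just before any update of user $k$. Since $g_k$ is $n^C$-Lipschitz in $S$, we get $\|g_k\|\le n^C\gamma\le\rho^2$ throughout a still and fair block. □

## 7 Persistence of weak couplings

We first study the linear system that approximates the evolution of $G_{JJ^c}$ during a still block.

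Let $J,J'$ be disjoint sets of users, with levels as in lemma 7. **Assume that all levels in $J$ exceed $1$.** Let $\Theta,\Theta'$ be orthogonal projections on $\mathbb R^J,\mathbb R^{J'}$ with zero entries between different levels. Assume that their diagonal entries are at least $n^{-2}$, and are at most $1-n^{-2}$ for users of level greater than $1$. The projections provided by lemma 7 have these properties.

Put $\hat H=(\mathrm{diag}(\mu)\Theta+\nu I)^{-1}$, and define $\hat H'$ likewise. For $k\in J$, let $T_k$ replace row $k$ of a $J\times J'$ matrix $Z$ by row $k$ of

$$\nu(\mu_k+\nu)\hat HZ\hat H'.\tag{5}$$

For $k\in J'$, do the same with column $k$. For all other users let $T_k$ be the identity. Write $T_k=I+\Delta_k$. We work on the space

$$\mathcal Z=\{Z:(I-\Theta)Z(I-\Theta')=0\}.$$

The maps act separately on each submatrix with row level $\mu$ and column level $\mu'$. Such a submatrix is the orthogonal sum of

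$$Z^0=\Theta Z\Theta',\qquad Z^1=(I-\Theta)Z\Theta',\qquad Z^2=\Theta Z(I-\Theta').$$

Evaluating (5) on these components gives $\Delta_kZ=-e_ke_k^TU$ for $k\in J$, and $\Delta_kZ=-Ve_ke_k^T$ for $k\in J'$, where

$$U=\frac{\mu'Z^0-(\mu-\mu')Z^1}{\mu'+\nu},\qquad V=\frac{\mu Z^0+(\mu-\mu')Z^2}{\mu+\nu}.\tag{6}$$

In particular, $\mathcal Z$ is invariant. Summing over pairs of levels, define

$$Q(Z)=\sum\left(\|Z^0\|^2-\frac{\mu-\mu'}{\mu'}\|Z^1\|^2+\frac{\mu-\mu'}{\mu}\|Z^2\|^2\right).$$

Let $Y$ be the orthogonal projection that keeps $Z^1$ where $\mu\ge\mu'$ and keeps $Z^2$ where $\mu'\ge\mu$.

**Lemma 9.** *For $Z\in\mathcal Z$:*

1. $Q(T_kZ)\le Q(Z)-\|\Delta_kZ\|^2$, *and* $n^{-C}\|Z\|\le\|T_kZ\|\le n^C\|Z\|$.
2. $\sum_k\|\Delta_kZ\|^2\ge n^{-C}|Q(Z)|$.
3. $K^{-1}\sum_k\|YT_kZ\|\ge\|YZ\|$.
4. *Some product $T$ of at most two of the maps $T_k$ satisfies* $\|YTZ\|\ge n^{-C}\|Z\|$.

*Proof.* Fix a pair of levels and a user $k\in J$ of level $\mu$. The case $k\in J'$ is symmetric. Put $q=1-(1-\Theta_{kk})\mu/\mu'\le1$. Expansion using (6) gives

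$$Q(T_kZ)-Q(Z)=\left(q-\frac{2(\mu'+\nu)}{\mu'}\right)\|\Delta_kZ\|^2,\qquad \Delta_kT_kZ=\left(1-\frac{\mu'q}{\mu'+\nu}\right)\Delta_kZ.$$

The first coefficient is at most $-1$. The second is at least $\nu/(K+\nu)$, so $\|\Delta_kZ\|\le n^C\|T_kZ\|$. This proves part 1.

The sum in part 2 is the sum of $\|U\|^2+\|V\|^2$ over pairs of levels. The bound follows because $|\mu-\mu'|$ is either $0$ or at least $N^{-2}$.

The average of $T_kZ$ is $Z-(U+V)/K$. In this average, each component kept by $Y$ is multiplied by a number at least $1$. The triangle inequality gives part 3.

For part 4, let $y$ be the maximum of $\|YTZ\|$ over the products in question, including the empty one. Then $\|Y\Delta_kZ\|\le2y$ and $\|Y\Delta_k\Delta_jZ\|\le4y$. Consider a pair with $\mu\ge\mu'$, so that $\|Z^1\|\le y$. For $k\in J$,

$$\|(\Delta_kZ)^1\|^2=(1-\Theta_{kk})\|\Delta_kZ\|^2.$$

Hence $\|U\|$, and with it $\|Z^0\|$, is at most $n^Cy$. The same argument applied to $\Delta_jZ$, for $j\in J'$, gives

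$$\Theta'_{jj}\|\Delta_jZ\|^2=\|(\Delta_jZ)^0\|^2\le n^Cy^2.$$

Hence $\|V\|\le n^Cy$. This bounds $Z^2$ if $\mu>\mu'$. If $\mu=\mu'$, then $Z^2$ is kept by $Y$. Pairs with $\mu'>\mu$ are symmetric. □

The next lemma bounds the loss of norm over a block by an amount that does not grow with the length of the block.

**Lemma 10.** *There is an absolute integer $c_2$ with the following property. Let $Z_t\in\mathcal Z$ be adapted to the update sequence, and let $\sigma$ be a stopping time such that*

$$\|Z_{t+1}-T_{k_{t+1}}Z_t\|\le L^{-3}\|Z_t\|\qquad(t<\sigma).$$

*With probability at least $1-e^{-2n}$, we have $\|Z_t\|\ge\exp(-n^{c_2})\|Z_0\|$ for all $t\le\min\{\sigma,L\}$.*

*Proof.* Continue the process after $\sigma$ with the exact maps $T_k$, so that the hypothesis holds at all times. By lemma 9, one step changes the norm by a factor between $n^{-C}$ and $n^C$, and

$$Q(Z_{t+1})\le Q(Z_t)-\|\Delta_{k_{t+1}}Z_t\|^2+n^CL^{-3}\|Z_t\|^2.\tag{7}$$

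For $s\le t\le s+L$ and $M=\max_{s\le u\le t}\|Z_u\|$, the Cauchy–Schwarz inequality gives

$$\sum_{u=s}^{t-1}\|Z_{u+1}-Z_u\|\le\sqrt{(t-s)\big(Q(Z_s)-Q(Z_t)\big)_+}+n^CL^{-1/2}M.\tag{8}$$

This is an instance of the "improve or localize" principle of [8]. Call $Z$ *safe* if $Q(Z)\le L^{-2}\|Z\|^2$.

*Step 1: if $Z_s$ is safe, then $\|Z_t\|\ge\|Z_s\|/L$ for $s\le t\le s+L$.* Suppose this fails at $t$. Then $Q(Z_s)-Q(Z_t)\le n^CL^{-2}M^2$, so the right side of (8) is less than $M/2$. The left side is at least $M-\|Z_t\|>M/2$, a contradiction.

*Step 2: conditionally on any past, a safe state is reached within $n^C$ steps with probability at least $n^{-C}$.* With probability at least $K^{-2}$, the next updates form the product in part 4 of lemma 9. Restart the clock after them, and normalize so that $\|Z_0\|=1$. Then $\|YZ_0\|\ge y_0$, where $y_0=n^{-C}$.

By (7) and part 2 of lemma 9, while $Q\ge0$ each step contracts the conditional expectation of $Q_+$ by a factor $1-n^{-C}$, apart from the error term in (7). Choose $\ell=n^C$ so that the $\ell$-th power of this factor is at most $e^{-n}$. Let $\zeta$ be the first time at which $Q<0$, or $\ell$ if that is earlier.

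For $t<\zeta$, inequality (8) with $s=0$ gives $M\le1+\sqrt{\ell n^C}+M/2$. Hence $\|Z_t\|\le n^C$ for all $t\le\zeta$. It follows that

$$\mathbb E\,Q(Z_\zeta)_+\le n^C(e^{-n}+L^{-3})\le n^CL^{-3}.$$

Part 3 of lemma 9 and optional stopping give $\mathbb E\|YZ_\zeta\|\ge y_0-n^CL^{-3}\ge y_0/2$. Since $\|Z_\zeta\|\le n^C$, we have $\|Z_\zeta\|\ge y_0/4$ with probability at least $n^{-C}$. By Markov's inequality, $Q(Z_\zeta)>L^{-2}y_0^2/16$ has the much smaller probability $n^C/L$ at most. This proves step 2.

Repeating step 2, we reach a safe state within $n^C$ steps except with probability $e^{-2n}$. Up to that time the norm falls by a factor at most $\exp(n^C)$. Step 1 covers the remaining times. □

**Lemma 11.** *Suppose a block starts at a quiet configuration without isolated users. The conditional probability that the block is still and that $\chi$ falls over it by a factor greater than $\exp(2n^{c_2})$ is at most $e^{-n}$.*

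*Proof.* Fix a cut and let $Z=G_{JJ^c}$. If $\|Z\|>\rho$ initially, it cannot halve in a still block.

Otherwise, take $\Theta,\Theta'$ to be the two diagonal blocks of the projection in part 3 of lemma 7. Stop when the configuration has moved by more than $\gamma$. Before that time, (2) and (3) show that the update of $Z$ agrees with $T_k$ up to an error $n^C\rho\|Z\|$.

We check that $Z$ is within $n^C\rho\|Z\|$ of $\mathcal Z$. Let $\Pi_1,\Pi_2$ be the spectral projections of $G_{JJ},G_{J^cJ^c}$ for eigenvalues below $\frac14$. They are within $n^C\rho$ of $I-\Theta$ and $I-\Theta'$. Since $G$ has no eigenvalue in $(0,\frac12)$, Weyl's inequality shows that these small eigenvalues are at most $\|Z\|$. Thus $\Pi_1G_{J,\cdot}$ and $G_{\cdot,J^c}\Pi_2$ have norm at most $n^C\|Z\|$. The pseudoinverse $G^+$ has operator norm at most $2$, and $G=GG^+G$. Therefore $\|\Pi_1Z\Pi_2\|\le n^C\|Z\|^2$, which proves the claim.

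Lemma 10 now applies to the orthogonal projection of $Z$ on $\mathcal Z$. Take a union bound over the fewer than $e^n$ cuts. Finally, $\chi$ is within a factor $K$ of $\min_J\|G_{JJ^c}\|$. □

## 8 Isolated users

Throughout this section $K>N$, $\lambda_N\ge\frac12$, and the configuration is irreducible.

Lemma 10 does not apply to a cut with isolated users on both sides. In place of $\chi$, we will control how strongly each isolated user is connected to the set $A$.

Let $\Pi$ be the orthogonal projection on $\ker S$. Call user $k$ an *anchor* if $\Pi_{kk}\ge1/(2K)$. Anchors exist because $\mathrm{tr}\,\Pi=K-N\ge1$. We have $\Pi=I-\varphi(G)$ with $\varphi(x)=\min\{2x,1\}$. By lemma 7, within distance $\gamma$ of a quiet configuration $\Pi_{kk}=1-1/\mu_k+O(n^C\rho)$. There the anchors are exactly the users in $A$.

The *strength* of a path of users is the product of $|G_{ij}|$ over its edges. Let $w_S(j)$ be the greatest strength of a path from $j$ to an anchor, with $w_S=1$ on anchors. Define the *depth*

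$$d(S)=\max_j\log\frac1{w_S(j)}.$$

The graph with edges $|G_{ij}|\ge\chi$ is connected, so $d(S)\le K\log(1/\chi(S))$.

**Lemma 12.** $d(\Phi_k(S))\le d(S)+n^2$.

*Proof.* We first show that every anchor $i$ of $S$ is joined to an anchor of $S'=\Phi_k(S)$ by a path of strength at least $n^{-CK}$ in $G$.

Let $J$ be the component of $i$ in the graph with edges $|G_{jl}|>\vartheta$, where $\vartheta$ will be chosen shortly. Then $\|G_{JJ^c}\|\le K\vartheta$. The off-diagonal blocks of $\Pi$, $H$ and $M_k^{-1}$ for this partition therefore have norm at most $n^C\vartheta$. The vector $x=M_k^{-1}\Pi e_i$ lies in $\ker S'$, and satisfies

$$\|x\|\ge n^{-C},\qquad\|x_{J^c}\|\le n^C\vartheta.$$

For a suitable $\vartheta=n^{-C}$, we get $\sum_{j\in J}\Pi'_{jj}\ge\|x_J\|^2/\|x\|^2\ge\frac12$. So $J$ contains an anchor of $S'$.

Consequently every user is joined to an anchor of $S'$ by a simple path of strength at least $e^{-d(S)}n^{-CK}$ in $G$. At most two of its edges meet $k$. By part 2 of lemma 1, these can be replaced by paths in $G'$ at the cost of a factor $n^C$. □

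Put $\theta=e^{-L^3}$. Call a quiet configuration *regular* if $B\ne\emptyset$, $\|G_{AB}\|\le\theta^2$, and all off-diagonal entries of $G_{BB}$ have modulus at most $\theta$. The last condition can be the only one to fail in just a few blocks.

**Lemma 13.** *At most $2L^3$ still and fair blocks start with $\|G_{AB}\|\le\theta^2$ and with an off-diagonal entry of $G_{BB}$ of modulus greater than $\theta$.*

*Proof.* Consider such a block, keep $A$ and $B$ as at its start, and put $Z=G_{BB}-I$. Throughout the block $\|Z\|\le n^C\rho$, and $\|G_{AB}\|\le n^{CL}\theta^2\le\theta^{3/2}$ by lemma 1. We have

$$H_{BB}=\big((1+\nu)I+Z-G_{BA}(G_{AA}+\nu I)^{-1}G_{AB}\big)^{-1}.$$

By (2), an update of $b\in B$ multiplies row and column $b$ of $Z$ by $\nu h\le1-1/n$, up to an error $n^C(\rho\|Z\|+\theta^3)$. Other updates leave $Z$ unchanged. Summing the errors shows first that $\|Z_t\|\le2\|Z_0\|$. Fairness then gives $\|Z_L\|\le L^{-2}\|Z_0\|$.

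The matrix $G_{AA}$ has no eigenvalue in $[\frac14,1+\frac1{2N}]$. So by Weyl's inequality, $1-\lambda_N$ differs from $-\lambda_{\min}(Z)$ by at most $\theta^{3/2}$. Since $\mathrm{tr}\,Z=0$,

$$\|Z\|_{\rm op}/K\le-\lambda_{\min}(Z)\le\|Z\|_{\rm op}.$$

Hence $1-\lambda_N$ is at least $\theta/(2K)$ at the start of the block, and is at least halved by its end. It never increases, so there are at most $1+\log_2(2K/\theta)\le2L^3$ such blocks. □

It remains to control the depth over a block with a regular start. After a diagonal scaling, the Gram matrix of a regular configuration is almost triangular. We first analyze the exactly triangular case.

Label the isolated users $1,\dots,m$, and regard the users in $A$ as preceding all of them. Call a matrix $X$ with unit diagonal *triangular* if $X_{AA}$ is positive semidefinite and symmetric, and $X_{jb}=0$ whenever $b\in B$ and $j$ precedes $b$. Update such a matrix by formula (2), with $X$ in place of $G$ and $H=(X+\nu I)^{-1}$.

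The update preserves triangularity. The block $X_{AA}$ follows the ordinary MMSE iteration of the users in $A$, and $\alpha_b=1+\nu$ for $b\in B$. Each leading submatrix, on $A\cup\{1,\dots,r\}$, evolves autonomously.

Define the *weights* of $X$ by $w=1$ on $A$ and

$$w(b)=\max_{j\text{ before }b}|X_{bj}|\,w(j).$$

Thus $w(b)$ is the greatest strength of a descending path from $b$ to $A$. If the weights are positive, the similar matrix with entries $X_{ij}w(j)/w(i)$ has entries of modulus at most $1$. In these *scaled coordinates*, the entries of $H$ and of $(X+\nu hI)^{-1}$ are at most $n^{CK}$, by forward substitution.

**Lemma 14.** *If the weights are positive, one update multiplies each of them by a factor between $e^{-n^2}$ and $e^{n^2}$.*

*Proof.* In the old scaled coordinates the new entries are at most $n^{CK}$. A path uses at most two changed entries. This gives the upper bound.

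For the lower bound, consider first an update of $b\in B$. Split the indices into those before $b$, the index $b$, and those after $b$:

$$X=\begin{pmatrix}X_1&0&0\\ u&1&0\\ X_{31}&v&X_3\end{pmatrix},\qquad H_i=(X_i+\nu I)^{-1}.\tag{9}$$

The update gives $u'=\nu uH_1$ and $v'=\nu H_3v$. Hence $u=u'(X_1+\nu I)/\nu$ and $v=(X_3+\nu I)v'/\nu$.

For an update of $k\in A$, we have

$$(X_{BB}+\nu I)X'_{Bk}=\nu\alpha_kX_{BA}H_{AA}e_k.$$

This can be solved for $X_{Bk}$, since $H_{kk}\ge1/(K+\nu)$.

Regard $A$ as a single vertex. In both cases, each old entry in a row of $B$ is at most $n^C$ times the strength of a new descending path with the same endpoints. Thus $w\le n^Cw'$. □

Fix an isolated user $p$. A *probe* is a row vector $\xi$, indexed by the users before $p$, that evolves as row $p$ of a triangular matrix would. If $H$ now refers to the leading submatrix before $p$, the rules are

$$\xi\leftarrow\nu\,\xi H\quad\text{when $p$ updates},\qquad \xi_k\leftarrow\nu\alpha_kh\,(\xi H)_k\quad\text{when a user $k$ before $p$ updates}.\tag{10}$$

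Other updates have no effect. The *size* of the probe at time $t$ is the norm $|\xi|_t=\max_j|\xi_j|w_t(j)$. It is the weight that row $p$ would have, so by lemma 14 it changes by a factor at most $e^{n^2}$ per step.

The rules (10) are linear in $\xi$, and triangularity gives two further properties for any $b<p$.

* The coordinates from $b$ onward evolve without reference to the earlier coordinates.
* A probe supported before $b$ stays so. Neither it nor the leading submatrix that drives it is affected by updates of $b$.

**Lemma 15.** *Let $b<p$. Updating $p$ and then $b$, or $b$ and then $p$, gives the same leading submatrix before $p$. The two resulting probes differ by a vector $\partial\xi$ that is supported before $b$ and is a linear function of the coordinates of $\xi$ from $b$ onward. If $\xi$ vanishes after $b$, then*

$$|\partial\xi|\ge e^{-n^2}|\xi_b|\,w(b),$$

*where the weights are those before the two updates.*

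*Proof.* The first assertion holds because an update of $p$ does not affect the submatrix. Write the submatrix as in (9), and write $\xi=(\xi_1,\xi_b,\xi_3)$. Put

$$\zeta=\xi_b-\xi_3H_3v,\qquad\zeta'=\nu h\zeta-\nu\xi_3H_3^2v.$$

Then

$$\xi H=\big((\xi_1-\xi_3H_3X_{31}-h\zeta u)H_1,\ \ h\zeta,\ \ \xi_3H_3\big).$$

Apply (10) in each order, using $u'=\nu uH_1$ and $v'=\nu H_3v$. In both orders the last two parts of the probe become $\nu h\zeta'$ and $\nu\xi_3H_3$. The first part becomes

$$\nu(\xi_1-\xi_3H_3X_{31}-h\zeta u)H_1\quad\text{or}\quad\nu(\xi_1-\xi_3H_3X_{31}-h\zeta'u')H_1,$$

according as $p$ or $b$ updates first. Therefore

$$\partial\xi=\nu h\,u\,(\nu\zeta'H_1-\zeta I)H_1.$$

If $\xi_3=0$, this reduces to

$$\partial\xi=-\nu h\,\xi_b\,u\,(X_1+\nu hI)H_1^2.$$

The inverse of $(X_1+\nu hI)H_1^2$ has entries at most $n^{CK}$ in scaled coordinates, and $|u|=w(b)$. The bound follows. □

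We now fix the remaining parameters:

$$\eta=n^{-c_1-4},\quad m_1=(n/\eta)^6,\quad m_2=(n/\eta)^9,\quad W=(n/\eta)^{12},\quad\Lambda=n^{c_2}+n^4W.$$

None of them depends on $L$. We require

$$\eta L\ge2n\Lambda.\tag{11}$$

We will use the Littlewood–Offord inequality of Erdős ([7]). Let $x_1,\dots,x_q$ be real numbers of modulus at least $y$, and let $\varepsilon_i\in\{0,1\}$ be independent fair bits. Then $\sum_i\varepsilon_ix_i$ lies in any given open interval of length $y$ with probability at most $q^{-1/2}$.

**Lemma 16.** *Let $X^{(0)}$ be triangular with positive weights, and let $X^{(0)}_{AA}$ be the block $G_{AA}$ of a quiet configuration. Let $\mathcal Q$ be the event that $\|X_{AA}^{(t)}-X_{AA}^{(0)}\|\le\rho$ for all $t\le L$. Condition on the updates up to a time $s\le L$, and start a probe $\xi(s)$ supported on $A\cup\{1,\dots,r\}$, where $0\le r<p$. Then*

$$\Pr\Big(\mathcal Q\ \text{ and }\ |\xi(L)|_L<e^{-(r+1)\Lambda}|\xi(s)|_s\Big)\le\frac{(r+1)\eta}{2n^2}.$$

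*Proof.* Assume $\xi(s)\neq0$, and use induction on $r$.

*Step 1: evolution while the coordinates in $A$ dominate.* Let $s'$ be the first time from $s$ onward at which

$$\max_{1\le b\le r}|\xi_b|w(b)>e^{-n^3}\|\xi_A\|_\infty,$$

or $L$ if that is earlier. Before $s'$, the coordinates in $B$ contribute at most $e^{n^2-n^3}\|\xi_A\|$ to an update of $\xi_A$.

As long as $X_{AA}$ also stays within $\rho$ of its initial value, $\xi_A^T$ therefore satisfies the hypothesis of lemma 10. We apply that lemma with $J=A$, $J'=\{p\}$, $\mu_p=1$ and $\Theta'=1$. If $s'>s$, then $|\xi(s)|_s=\|\xi_A(s)\|_\infty$. So on $\mathcal Q$, outside an event of probability $e^{-2n}$,

$$|\xi(s')|_{s'}\ge n^{-1}\exp(-n^{c_2})\,|\xi(s)|_s.\tag{12}$$

If $s'>L-W$, lemma 14 now gives the required size at time $L$. This covers the case $r=0$, in which $s'=L$. Otherwise, condition on the updates up to $s'$.

*Step 2: choice of a pair to exchange.* Choose $b\le r$ to maximize $e^{4n^2Wb}|\xi_b|w(b)$ at time $s'$, and put $z=|\xi_b|w(b)$. Then

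$$z\ge e^{-4n^3W-n^3}|\xi(s')|_{s'}.\tag{13}$$

Write $\xi(s')=\xi'+\xi''$, where $\xi''$ consists of the coordinates after $b$. By the choice of $b$, we have $|\xi''|_{s'}\le ze^{-4n^2W}$. Let both parts evolve as probes.

Group the next $W$ updates into disjoint consecutive pairs. Call a pair *active* if it consists of $b$ and $p$ in some order. Each pair is active with probability $2/K^2$, so there are at least $m_2$ active pairs except with probability $e^{-n}$. For $i\le m_2$, let $\partial_i$ be the vector of lemma 15 at the $i$-th active pair, if that pair exists.

The coordinate $\xi'_b$ is multiplied by $\nu h$ at each update of $b$ or $p$, and is otherwise unchanged. By lemmas 14 and 15, the contribution of $\xi'$ to $\partial_i$ has size at least $ze^{-2n^2W}$ at the end of the pair. By lemma 14, the contribution of $\xi''$ has size at most $2ze^{-3n^2W}$. Hence

$$|\partial_i|\ge ze^{-3n^2W}.$$

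*Step 3: use of the induction hypothesis.* Let $v_i$ be the result of evolving $\partial_i$ as a probe from the end of its pair to time $L$. Put $y=ze^{-3n^2W-r\Lambda}$.

The vector $\partial_i$ is determined by the updates up to the end of its pair, and it is supported on $A\cup\{1,\dots,r-1\}$. By induction, the probability that the pair exists, $\mathcal Q$ holds and $|v_i|_L<y$ is at most $r\eta/(2n^2)$.

Consider the event that $\mathcal Q$ holds, all $m_2$ pairs exist, and fewer than $m_1$ of the $v_i$ have size at least $y$. By Markov's inequality its probability is at most

$$\frac{m_2}{m_2-m_1}\cdot\frac{r\eta}{2n^2}\le\frac{r\eta}{2n^2}+\frac{2m_1}{m_2}.$$

*Step 4: anticoncentration.* Condition on the entire update sequence except for the order within the first $m_2$ active pairs. These orders are independent fair bits $\varepsilon_i$.

The event $\mathcal Q$ and the norm $|\cdot|_L$ do not depend on the bits. By lemma 15, neither do the coordinates of the probe from $b$ onward at the boundaries of the pairs. Hence the vectors $\partial_i$ do not depend on the bits. Nor do the vectors $v_i$, because updates of $b$ have no effect on probes supported before $b$. By linearity we have the exact identity

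$$\xi(L)=\xi_*+\sum_{i=1}^{m_2}\varepsilon_iv_i,$$

with $\xi_*$ independent of the bits.

If $m_1$ of the $v_i$ have size at least $y$, then at least $m_1/K$ of them attain their size in the same coordinate. The Littlewood–Offord inequality in that coordinate gives $|\xi(L)|_L\ge y/2$, except with probability $(K/m_1)^{1/2}$.

By (12), (13) and the definition of $\Lambda$, we have $y/2\ge e^{-(r+1)\Lambda}|\xi(s)|_s$. The failure probability exceeds $r\eta/(2n^2)$ by at most

$$e^{-2n}+e^{-n}+\frac{2m_1}{m_2}+\Big(\frac K{m_1}\Big)^{1/2}\le\frac{\eta}{2n^2}.$$

This completes the induction. □

**Lemma 17.** *Suppose a block starts at a regular configuration. The conditional probability that the block is still and that the depth increases over it by more than $\eta L$ is at most $\eta/2$.*

*Proof.* Let the block start at time $0$, at the configuration $S$. Order $B$ by decreasing $w_S$, and put

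$$\Omega=\mathrm{diag}(w_S),\qquad\tilde G^{(t)}=\Omega^{-1}G^{(t)}\Omega.$$

The rule (2) commutes with diagonal conjugation, so $\tilde G^{(t)}$ also follows it.

Since $w_S(i)\ge|G_{ij}|w_S(j)$, the entries of $\tilde G^{(0)}$ have modulus at most $1$. If $j$ precedes $b\in B$, then $|\tilde G^{(0)}_{jb}|\le\theta$. Set these entries to zero. This gives a triangular matrix $X^{(0)}$, which we evolve with the same update sequence. Along a strongest path to $A$ the function $w_S$ strictly increases, so that path is descending. Hence all weights of $X^{(0)}$ equal $1$.

By lemma 14, for $t\le L$ the entries of $X^{(t)}$ and of $(X^{(t)}+\nu I)^{-1}$ are at most $e^{3n^2L}$. The quantity under the square root in (2) is at least $(K+\nu)^{-2}$ at $X^{(t)}$. The update is therefore defined and $e^{Cn^2L}$-Lipschitz on a ball of radius $e^{-Cn^2L}$ around $X^{(t)}$. Induction on $t$ gives

$$\|\tilde G^{(t)}-X^{(t)}\|\le K\theta\,e^{Cn^2L^2}\le e^{-L^3/2}\qquad(t\le L).\tag{14}$$

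In particular, $\mathcal Q$ holds whenever the block is still.

Apply lemma 16 to each row $p\in B$, with $r=p-1$. On $\mathcal Q$, outside an event of probability $\eta/2$, all weights of $X^{(L)}$ are at least $e^{-K\Lambda}$. By (14) and the bound on the entries, the corresponding paths have strength at least $\frac12e^{-K\Lambda}$ in $\tilde G^{(L)}$.

Undoing the conjugation, each $p\in B$ has a path to $A$ of strength at least $\frac12e^{-K\Lambda}w_S(p)$ in $G^{(L)}$. At the end of a still block the anchors are again the users in $A$. The depth has thus increased by at most $K\Lambda+1$, which is at most $\eta L$ by (11). □

## 9 Random-order MMSE iteration

We combine the slow decay of the couplings with the bound on productive times.

**Lemma 18.** *Let $K>N$, $\lambda_N(S^{(0)})\ge\frac12$ and $\chi_0=\chi(S^{(0)})>0$. Let $x\ge1$, and let $T\ge L^{23}(\log(1/\chi_0)+x)$ be a multiple of $L$. Each of the following holds with probability at least $1-3e^{-x}$.*

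1. $\lambda_N(S^{(T)})\ge1+1/(2N)$.
2. *If $\lambda_N(S^{(0)})\ge1+1/(2N)$, then $\lambda_1-\lambda_N\le1/(2N^2)$ at time $T$.*

*Proof.* For part 1, call a block *unlucky* if it is unfair, or if it has a regular start and the event of lemma 17 occurs. Each block is unlucky with conditional probability at most $\eta$. Put $D=9\eta n^2T$. By the Chernoff bound and lemma 4, the following three statements hold together with probability at least $1-3e^{-x}$.

* At most $2\eta T/L$ of the first $T/L$ blocks are unlucky.
* There are at most $n^{c_1}(5L^3+x)$ times at which the configuration is $5L^3$-productive.
* There are at most $n^{c_1}(D+x)<T/2$ times at which it is $D$-productive.

Assume these statements, and suppose that $\lambda_N(S^{(T)})<1+1/(2N)$. Then every quiet configuration up to time $T$ has isolated users. In such a configuration, the gap between the eigenvalues of level $1$ and the others is at least $1/(2N)$. For this gap, the set $J$ of lemma 3 is $A$. Hence

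$$a\ge\tfrac14\max_{i\in A,\,b\in B}G_{ib}^2\ge\tfrac14e^{-2d(S)}.\tag{15}$$

In particular, a quiet configuration with $\|G_{AB}\|>\theta^2$ is $5L^3$-productive. Together with lemmas 8 and 13, this shows that all blocks are still and have a regular start, apart from the unlucky blocks and at most

$$L^{20}+n^{c_1}(5L^3+x)+2L^3\le2L^{20}x$$

others. Each exceptional or incomplete block raises the depth by at most $n^2L$, by lemma 12. Every other block raises it by at most $\eta L$. So for all $t\le T$,

$$d(S^{(t)})\le K\log\frac1{\chi_0}+n^2L(2L^{20}x+1)+2\eta n^2T+\eta T\le4\eta n^2T.$$

By (15), every quiet configuration up to time $T$ is $D$-productive. But at least $T/2$ times lie in still and fair blocks, and the configuration is quiet at all of them. This contradicts the third statement.

For part 2, no quiet configuration along the trajectory has isolated users. Repeat the argument with $\log(1/\chi)$ in place of the depth, and with lemma 11 in place of lemma 17. By lemma 1, one update raises $\log(1/\chi)$ by at most $n^2$. The only exceptional blocks are now those that are unlucky or not still. We obtain $\log(1/\chi)\le4\eta n^2T$ up to time $T$.

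If $\lambda_1-\lambda_N>1/(2N^2)$ at time $T$, then at every earlier time some gap is at least $1/(2N^3)\ge n^{-4}$. By part 3 of lemma 3, all these times are $D$-productive. This is again a contradiction. □

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for unit powers, white noise of variance $\nu>0$ and $K>N\ge2$. Let $S^{(0)}$ be any irreducible configuration of rank $N$, and put $\delta=\delta(S^{(0)})$. Then the random-order iteration (1) converges almost surely to a WBE configuration. Moreover, for $\epsilon,\beta\in(0,1)$, with probability at least $1-\beta$ we have $\mathcal E(S^{(t)})\le\epsilon$ for all*

$$t\ge\Big(K+\nu+\frac1\nu\Big)^{c_0}\Big(\log\frac1\delta+\log\frac1\beta+\epsilon^{-1/2}\Big).\tag{16}$$

*If $K$ and $N$ are coprime, $\epsilon^{-1/2}$ may be replaced by $1+\log(1/\epsilon)$.*

*Proof.* Put $x=\log(8/\beta)$. Apply in succession lemma 5, the two parts of lemma 18, and lemma 6. The total failure probability is at most $8e^{-x}=\beta$.

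By lemma 1, a stage that begins at time $t$ has $\log(1/\chi)\le\log(1/\delta)+n^2t$. Since $L$ is a fixed power of $n$, the first three stages together take at most $n^{O(1)}(\log(1/\delta)+x)$ updates. Lemma 6 bounds the last stage. Finally, $n$ is at most a fixed power of $K+\nu+1/\nu$, which gives (16).

Letting $\beta\to0$ shows that the hypothesis of lemma 6 is reached almost surely. That lemma gives convergence of the sequences. □

The term $\log(1/\delta)$ cannot be replaced by a function of smaller order. Indeed, $S'=SM_k$ implies $F'\preceq n^CF$. Raising a small $\lambda_N$ to $\frac12$ therefore takes at least a constant times $\log(1/\lambda_N)/\log n$ updates, in any order.

**Corollary 1.** *In the setting of theorem 1, let the initial sequences be independent, uniform on the sphere, and independent of the update order. Then the conclusions hold with the term $\log(1/\delta)$ omitted from (16) and with a larger absolute constant $c_0$. The probability now includes the choice of the start.*

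*Proof.* The first coordinate $\zeta$ of a uniform unit vector satisfies $\Pr(|\zeta|\le u)\le u\sqrt N$. Each $|G_{1j}|$ with $j\ne1$ is distributed as $|\zeta|$. So is the distance $d_j$ from $s_j$, for $j\le N$, to the span of the other vectors among $s_1,\dots,s_N$.

We have $\chi\ge\min_{j}|G_{1j}|$. The rows of $[s_1\cdots s_N]^{-1}$ have norms $1/d_j$, so $\lambda_N\ge\min_jd_j^2/N$. Thus $\delta\ge u^2/N$, except with probability $2Ku\sqrt N$. Take $u=\beta/(4K\sqrt N)$ and apply theorem 1 with $\beta/2$. □

We can now describe the outcome from every start. The *components* of a configuration are the connected components of the graph with edges $G_{ij}\neq0$.

**Theorem 2.** *Assume unit powers, white noise and $K\ge N\ge2$. Let $S^{(0)}$ be any configuration. Suppose its $i$-th component has $K_i$ users and spans a subspace of dimension $N_i$, with orthogonal projection $P_i$. Then the iteration (1) converges almost surely to a configuration $S^{(\infty)}$ with*

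$$S^{(\infty)}(S^{(\infty)})^T=\sum_i\frac{K_i}{N_i}P_i.$$

*In particular, the limit is optimal with probability one if $K_i/N_i=K/N$ for all $i$, and with probability zero otherwise.*

*Proof.* The subspaces are mutually orthogonal, and each component follows its own MMSE iteration inside its subspace. The successive updates that belong to a component are independent and uniform on its users. So it suffices to treat one component.

If $N_i=1$, the component is fixed. If $K_i>N_i\ge2$, apply theorem 1.

Suppose $K_i=N_i\ge2$. By lemmas 5 and 8, the component almost surely becomes quiet at some time. By lemma 7, its eigenvalues are then at least $1-n^C\rho$. Their mean is $1$, so the hypothesis of lemma 6 holds. □

## 10 Cyclic MMSE iteration

In [16, 1] the users update in the fixed order $1,\dots,K$. Theorem 1 does not hold for that order.

**Theorem 3.** *Let $K=3$ and $N=2$, with unit powers and white noise of any variance $\nu>0$. There is an irreducible configuration of rank $2$ from which the cyclic MMSE iteration converges to a configuration that is not WBE.*

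*Proof.* The configuration $S^*=[e_1\ e_1\ e_2]$ is fixed by every $\Phi_k$, and $\mathcal E(S^*)=\frac12$.

In angular coordinates, the derivative of $\Phi_k$ at $S^*$ differs from the identity only in row $k$. Its determinant is the derivative of the map $s\mapsto R_k^{-1}s/\|R_k^{-1}s\|$ at $s_k$. This equals $1$ for $k=1,2$, where $R_k=(1+\nu)I$. It equals $\nu/(2+\nu)$ for $k=3$.

Thus $\Phi_3\circ\Phi_2\circ\Phi_1$ is a local diffeomorphism whose derivative at $S^*$ has an eigenvalue of modulus less than $1$. By the strong stable manifold theorem ([15]), there are configurations $S\ne S^*$, arbitrarily close to $S^*$, whose iterates converge to $S^*$.

Such an $S$ has rank $2$, and $s_1^Ts_2>0$. If it were reducible, $s_3$ would be orthogonal to both $s_1$ and $s_2$. Then $S$ would be a rotation of $S^*$, and hence fixed. This contradicts convergence to $S^*\neq S$. □

## 11 Conclusions

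For equal powers and white noise, the MMSE iteration in uniformly random order needs no perturbation of the sequences. Its limiting covariance is determined by the orthogonal components of the initial configuration. From an irreducible start of full rank it approaches the sum capacity within the number of updates given by (16), which is polynomial with high probability for a uniformly random start.

The exponent $c_0$ given by the proof is large, and we have not tried to reduce it. We have not proved a time bound for the cyclic order from a random start. Nor have we treated the unequal powers and colored noise allowed in [1]. With unequal powers an isolated user can lie at a higher level than a group of linearly dependent users, and section 8 would need a new argument.
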